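# On the convergence of the Sakawa–Shindo algorithm with random steps in nonlinear stochastic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Sakawa–Shindo algorithm for stochastic control problems with a closed convex control set, Lipschitz dynamics and costs of quadratic growth, all with Lipschitz first derivatives. Both the drift and the volatility may be nonlinear in the state and the control. We show that the algorithm is a well-defined descent method if its step is a suitable explicit adapted process. If the cost functional is convex, the iterates are minimizing, whether or not they are bounded. The error in the cost is then $O(1/k)$ for bounded control sets, and $O(k^{-1}\log^4k)$ whenever some optimal control differs from the initial guess by an $L^4$ process. Deterministic steps bounded away from zero can fail, even on a strongly convex problem. For affine dynamics and convex costs admitting an optimal control, a small constant step gives weak convergence of the whole sequence and an error $o(1/k)$.

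## 1. Introduction

The algorithm of Sakawa and Shindo [16] solves optimal control problems by repeatedly minimizing a penalized Hamiltonian. Its convergence was studied by Bonnans [2] for deterministic systems, and by Mazliak [13] and Bonnans, Gianatti and Silva [3] for stochastic ones. The analysis in [3] needs a structural hypothesis: either the dynamics are affine, or the costs are Lipschitz and the volatility is uncontrolled and affine in the state. This excludes, for instance, a nonlinear drift combined with a quadratic terminal cost. Our purpose is to remove that hypothesis.

Let $W$ be an $m$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $(\mathcal F_t)_{t\in[0,T]}$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Given a nonempty closed convex set $U_{ad}\subset\mathbb R^r$, let $\mathcal U$ be the set of progressively measurable, square integrable, $U_{ad}$-valued processes. The state associated with $u\in\mathcal U$ solves
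$$dy=f(y,u)\,dt+\sigma(y,u)\,dW,\qquad y(0)=y_0\in\mathbb R^n, \tag{1.1}$$
and the problem is
$$\min_{u\in\mathcal U}\ J(u):=\mathbb E\Big[\int_0^T\ell(y,u)\,dt+g(y(T))\Big]. \tag{1.2}$$
The data may depend on $(t,\omega)$; we omit these arguments. With the Hamiltonian $H(y,u,p,q)=\ell(y,u)+p\cdot f(y,u)+q\cdot\sigma(y,u)$, the adjoint state $(p,q)$ solves
$$dp=-\nabla_yH(y,u,p,q)\,dt+q\,dW,\qquad p(T)=\nabla g(y(T)). \tag{1.3}$$
The augmented Hamiltonian is $K_\varepsilon(y,u,v,p,q)=H(y,u,p,q)+\frac1{2\varepsilon}|u-v|^2$.

**Algorithm.** Choose $u^0\in\mathcal U$, with state $y^0$. For $k=1,2,\dots$:

1. Compute the adjoint state $(p^{k-1},q^{k-1})$ of $u^{k-1}$.
2. Choose a positive progressively measurable process $\varepsilon_k$, called the step.
3. Find $u^k\in\mathcal U$, with state $y^k$, such that for almost all $(t,\omega)$
$$u^k=\operatorname*{argmin}_{a\in U_{ad}}K_{\varepsilon_k}(y^k,a,u^{k-1},p^{k-1},q^{k-1}). \tag{1.4}$$

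The only difference from [3] is that $\varepsilon_k$ may be random. To define it, put $\iota_\varphi=0$ if $\varphi\in\{f,\sigma\}$ is affine in $(y,u)$ for almost all $(t,\omega)$, and $\iota_\varphi=1$ otherwise. To each $u\in\mathcal U$ we attach the processes
$$\kappa=1+\iota_f|p|+\iota_\sigma|q|,\quad \Lambda(t)=\Big(1+\mathbb E_t\int_t^T\kappa^2ds\Big)^{1/2},\quad b=\kappa+\Lambda,\quad G=\nabla_uH(y,u,p,q). \tag{1.5}$$
A superscript $k$ indicates that $u=u^k$. Our step rule is
$$\varepsilon_k=\frac{\theta_k}{b^{k-1}+|G^{k-1}|+|u^{k-1}-u^0|^2},\qquad 0<\underline\theta\le\theta_k\le\theta_0, \tag{R}$$
where the $\theta_k$ are numbers and $\theta_0$ is a small constant fixed in Section 2. The rule requires one additional scalar conditional expectation and no line search.

The main convergence result of [3], its Theorem 4.6, assumes the structural hypothesis and that $J$ is convex and bounded below. It states that, if the iterates have a weak limit point, then this point is optimal and the costs converge to the optimal value. We assume only the smoothness and growth conditions (H1)–(H2) below. We prove that (R) gives a descent method and that, for convex $J$,
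$$J(u^k)-J(v)\le C\,\frac{\log^2k}{k}\Big(\|v-u^0\|_{L^4}^4+\log^2k\Big)\qquad\text{for all }v\in\mathcal U,\ k\ge2. \tag{1.6}$$
Moreover, for convex $J$ we have $J(u^k)\to\inf J$ even if there is no limit point and no optimal control (Theorem 4.6). Some change of the steps of [3] is unavoidable, by Proposition 4.8. We also improve the conclusions for those steps under the structural hypothesis (Theorems 4.6 and 5.4).

Later work has mostly concerned methods of successive approximations, in which the state in (1.4) is frozen at $y^{k-1}$. Kerimkulov, Šiška and Szpruch [10] allow a controlled volatility, assuming $\sigma_{yy}=0$ and bounded $\ell_y,g_y$. Ji and Xu [8] removed the condition $\sigma_{yy}=0$ by BMO estimates, which are also used in [18, 11, 7]. These estimates rely on the boundedness of $p$, and hence on bounded $\ell_y,g_y$. The recent analysis of mirror descent by Frikha and Haouas [6] still has two separate regimes: nonlinear dynamics with bounded cost derivatives, and affine dynamics with costs of quadratic growth.

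The closest result we know outside these two regimes is that of Ji and Xu [9], for a different algorithm based on spike variations, a second-order adjoint state and a search over time intervals. It requires deterministic data and a compact, possibly nonconvex, control set. Its rate for the cost, $O(k^{-1/2})$, concerns a class of linear-quadratic type. To our knowledge, the rates proved here for nonlinear dynamics with costs of quadratic growth are new.

Our main tool is a weighted stability estimate for (1.1), Lemma 4.1, which needs only square integrability of $(p,q)$. Its proof is in the spirit of weighted martingale inequalities obtained from Itô's formula [1], and the square root in (1.5) parallels the Coifman–Rochberg construction of weights [5]. In (R), the division by $|G|$ resembles gradient clipping [20], and the last term mimics the quartic reference functions of [12]. Our steps need not be uniformly bounded away from zero, nor vary slowly with $k$, so the usual variable metric theory (see [17]) does not apply.

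Section 2 contains the assumptions, and Section 3 shows that the iterates exist. Section 4 proves convergence and gives the counterexample. Section 5 is devoted to rates.

## 2. Main assumptions

We write $\mathbb H^2$ for the progressively measurable processes in $L^2([0,T]\times\Omega)$ with values in a Euclidean space. Its scalar product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. The norm of $L^s([0,T]\times\Omega)$ is $\|\cdot\|_{L^s}$. For a positive process $w$ we set
$$\|x\|_w^2=\mathbb E\int_0^Tw|x|^2dt.$$
The projection of $\mathbb R^r$ onto $U_{ad}$ is $P$, and $D$ is the derivative in $(y,u)$.

The maps $f,\sigma,\ell$ are progressively measurable for fixed $(y,u)$, and $g$ is $\mathcal F_T$-measurable for fixed $y$. All are $C^1$ in $(y,u)$. **Throughout the paper** we assume that there are $L\ge1$ and a nonnegative $\rho\in\mathbb H^2$ such that the following holds on $\mathbb R^n\times U_{ad}$, for almost all $(t,\omega)$.

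**(H1)** For $\varphi=f,\sigma$: $|\varphi|\le L(|y|+|u|+\rho)$, $|D\varphi|\le L$, and $D\varphi$ is $L$-Lipschitz.

**(H2)** $D\ell$ and $\nabla g$ are $L$-Lipschitz, and
$$|\ell|\le L(|y|+|u|+\rho)^2,\quad |D\ell|\le L(|y|+|u|+\rho),\quad |g|\le L(1+|y|)^2,\quad|\nabla g|\le L(1+|y|).$$

These conditions are implied by (H1)–(H2) of [3]. The structural hypothesis of [3], which we use only when explicitly stated, is:

**(H3)** Either (a) $\sigma$ is independent of $u$ and affine in $y$, and $\ell,g$ are uniformly Lipschitz in $(y,u)$; or (b) $f$ and $\sigma$ are affine in $(y,u)$.

The constants $c_0,c_1,c_2$ depend only on $L$, $T$ and the dimensions. The generic constant $C$ may also depend on the other data, on $u^0$ and on the bounds in the step rule, but never on $k$.

We use the following standard facts (see [19, Chapters 1 and 7]). Equations (1.1) and (1.3) have unique solutions, and
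$$\mathbb E\sup_t|y|^2+\mathbb E\sup_t|p|^2+\|q\|^2\le C(1+\|u\|^2). \tag{2.1}$$
If $u,u'\in\mathcal U$ have states $y,y'$, then
$$\mathbb E\sup_t|y'-y|^s\le c_0\|u'-u\|_{L^s}^s\quad(s=2,4), \tag{2.2}$$
$$|J(u')-J(u)|\le C(1+\|u\|+\|u'\|)\|u'-u\|. \tag{2.3}$$
The solution $(\tilde p,\tilde q)$ of a linear backward equation with coefficients bounded by $L$, square integrable terminal value $\xi$ and source term $\zeta\in\mathbb H^2$ satisfies
$$|\tilde p(t)|^2+\mathbb E_t\int_t^T|\tilde q|^2ds\le C\,\mathbb E_t\Big[|\xi|^2+\int_t^T|\zeta|^2ds\Big], \tag{2.4}$$
with $C$ depending only on $L$, $T$ and the dimensions.

By (H1)–(H2), the map $DH(\cdot,\cdot,p,q)$ is $L\kappa$-Lipschitz on $\mathbb R^n\times U_{ad}$. Since $\mathbb E\Lambda(t)^2\le1+\|\kappa\|^2$, estimate (2.1) gives
$$\|b\|+\|G\|\le C(1+\|u\|). \tag{2.5}$$

We fix $\theta_0>0$ such that
$$8L\theta_0\le1,\qquad 2Tc_0(8L\theta_0)^4\le1,\qquad 4c_1\theta_0\le1. \tag{2.6}$$
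Here $c_1$ is the constant of Lemma 4.2, whose proof does not involve the algorithm. We call the steps **admissible** if
$$\varepsilon_k\,b^{k-1}\le\theta_0\quad\text{for all }k\ge 1. \tag{2.7}$$
Since $b\ge2$, admissible steps satisfy $\varepsilon_k\le\theta_0/2\le1/2$.

**Remark 2.1.** The steps (R) are admissible. Under (H3), $b$ is bounded by a constant $B$ independent of $u$. Indeed, in case (b) we have $\kappa=1$, and in case (a) we have $\iota_\sigma=0$ while $p$ is bounded by (2.4). Hence the setting of [3] is also admissible:
$$\text{(H3) holds and the }\varepsilon_k\text{ are numbers with }0<\inf_k\varepsilon_k\le\sup_k\varepsilon_k\le\theta_0/B. \tag{D}$$

## 3. Well-posedness of the algorithm

As in [2, 13, 3], we read (1.4) as a feedback law.

**Lemma 3.1.** *Let $u\in\mathcal U$, and let $\varepsilon$ be a positive progressively measurable process with $\varepsilon b\le\theta_0$. For almost all $(t,\omega)$ and all $x\in\mathbb R^n$, the function $K_\varepsilon(x,\cdot,u,p,q)$ has a unique minimizer $\pi(x)$ on $U_{ad}$. It is progressively measurable and satisfies*
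$$\pi(x)=P\big(u-\varepsilon\nabla_uH(x,\pi(x),p,q)\big), \tag{3.1}$$
$$|\pi(x)-\pi(x')|\le|x-x'|,\qquad|\pi(x)-u|\le2\varepsilon\big(|G|+2L\kappa+L|x-y|\big). \tag{3.2}$$

*Proof.* Since $\varepsilon L\kappa\le1/2$, the function is strongly convex on $U_{ad}$. Its minimizer is the fixed point of
$$\Phi_x(a)=P\big(u-\varepsilon\nabla_uH(x,a,p,q)\big),$$
which is a contraction of $U_{ad}$ with ratio $1/2$. Picard iteration from $u$ gives the measurability. The contraction property also gives
$$|\pi(x)-\pi(x')|\le2\sup_a|\Phi_x(a)-\Phi_{x'}(a)|\le2\varepsilon L\kappa|x-x'|,$$
$$|\pi(x)-u|\le2|\Phi_x(u)-u|\le2\varepsilon|\nabla_uH(x,u,p,q)|.$$
Finally, $\ell_u$ is Lipschitz and $f_u,\sigma_u$ are bounded, so
$$|\nabla_uH(x,u,p,q)-G|\le L|x-y|+2L(\iota_f|p|+\iota_\sigma|q|).\qquad\square$$

From now on we write
$$\delta u^k=u^k-u^{k-1},\qquad d_k=\|\delta u^k\|_{1/\varepsilon_k},\qquad z^k=u^k-u^0,\qquad N_k=\|z^k\|_{L^4}.$$

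**Theorem 3.2.** *With admissible steps, the iterates exist and are unique. Moreover $\delta u^k/\varepsilon_k\in\mathbb H^2$, so that $d_k<\infty$. Under* (R),
$$\big\||z^{k-1}|\,|\delta u^k|\big\|\le d_k,\qquad\|\delta u^k\|_{L^4}^2\le d_k,\qquad N_k^2\le3\sum_{j=1}^kd_j. \tag{3.3}$$

*Proof.* Suppose $u^{k-1}\in\mathcal U$, and let $\pi$ be given by Lemma 3.1 for $(u^{k-1},\varepsilon_k)$. Step 3 amounts to solving
$$dy^k=f(y^k,\pi(y^k))\,dt+\sigma(y^k,\pi(y^k))\,dW,\qquad y^k(0)=y_0,$$
and setting $u^k=\pi(y^k)$. By (3.2), the coefficients have a deterministic Lipschitz constant, and their values at $0$ belong to $\mathbb H^2$. So there is a unique solution, and $\mathbb E\sup_t|y^k|^2<\infty$. By (3.2) again, $\delta u^k/\varepsilon_k\in\mathbb H^2$ and $u^k\in\mathcal U$.

Now assume (R). The first inequality in (3.3) holds because $|z^{k-1}|^2\le1/\varepsilon_k$. Put $\delta y=y^k-y^{k-1}$. From (3.2) and (R),
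$$|\delta u^k|\le4L\theta_0(1+|\delta y|). \tag{3.4}$$
Thus the drift and volatility of $\delta y$ are bounded by $2L(1+|\delta y|)$, and $\delta y(0)=0$. Localization, the Burkholder–Davis–Gundy inequality and Gronwall's lemma give $\delta y\in L^4$. Hence $\delta u^k\in L^4$.

By (3.4), $|\delta u^k|\le1$ where $|\delta y|\le1$, and $|\delta u^k|\le8L\theta_0|\delta y|$ elsewhere. Using (2.2) and (2.6), we obtain
$$\|\delta u^k\|_{L^4}^4\le\|\delta u^k\|^2+(8L\theta_0)^4\|\delta y\|_{L^4}^4\le\|\delta u^k\|^2+\tfrac12\|\delta u^k\|_{L^4}^4.$$
Therefore $\|\delta u^k\|_{L^4}^4\le2\|\delta u^k\|^2\le d_k^2$. Lastly, taking $L^2$ norms in
$$|z^k|^2\le|z^{k-1}|^2+2|z^{k-1}||\delta u^k|+|\delta u^k|^2$$
gives $N_k^2\le N_{k-1}^2+3d_k$, and $N_0=0$. $\square$

## 4. Convergence

In the next two lemmas, $u,u'\in\mathcal U$ have states $y,y'$, and the processes $p,q,\kappa,\Lambda,b,G$ are those of $u$. We put $\delta u=u'-u$, $\delta y=y'-y$ and $\delta\varphi=\varphi(y',u')-\varphi(y,u)$ for $\varphi=f,\sigma$. The difficulty is to estimate $\mathbb E\int_0^T\kappa|\delta y|^2dt$ when $\kappa$ is merely square integrable.

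**Lemma 4.1.** *There is a constant $C$, depending only on $L$ and $T$, such that*
$$\mathbb E|\delta y(T)|^2+\mathbb E\int_0^T\Big(\Lambda+\kappa+\frac{\kappa^2}\Lambda\Big)|\delta y|^2dt\le C\|\delta u\|_\Lambda^2. \tag{4.1}$$

*Proof.* By the representation theorem for Brownian local martingales [15, Chapter V, §3], the martingale $\mathbb E_t\int_0^T\kappa^2ds$ has a continuous version with differential $Z\cdot dW$, where $\int_0^T|Z|^2dt<\infty$ almost surely. Thus $d(\Lambda^2)=-\kappa^2dt+Z\cdot dW$. Since $\Lambda\ge1$, Itô's formula gives, with $\Gamma=Z/(2\Lambda)$,
$$d\Lambda=-\frac{\kappa^2+|\Gamma|^2}{2\Lambda}\,dt+\Gamma\cdot dW,\qquad\Lambda(T)=1.$$
The drift of $\Lambda|\delta y|^2$ is therefore
$$\Lambda\big(2\delta y\cdot\delta f+|\delta\sigma|^2\big)-\frac{\kappa^2+|\Gamma|^2}{2\Lambda}|\delta y|^2+2\,\delta y\cdot(\delta\sigma\,\Gamma).$$
The last term is at most $\frac{|\Gamma|^2}{2\Lambda}|\delta y|^2+2\Lambda|\delta\sigma|^2$, so the terms containing $\Gamma$ cancel.

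Both $|\delta f|^2$ and $|\delta\sigma|^2$ are at most $L^2(|\delta y|^2+|\delta u|^2)$. With $c=2L+3L^2$, it follows that the drift of $e^{-(c+1)t}\Lambda|\delta y|^2$ is at most
$$e^{-(c+1)t}\Big[c\Lambda|\delta u|^2-\Big(\Lambda+\frac{\kappa^2}{2\Lambda}\Big)|\delta y|^2\Big].$$
Integrate up to stopping times that localize the martingale part, take expectations and apply Fatou's lemma. Since $\delta y(0)=0$, we get
$$\mathbb E|\delta y(T)|^2+\mathbb E\int_0^T\Big(\Lambda+\frac{\kappa^2}{2\Lambda}\Big)|\delta y|^2dt\le c\,e^{(c+1)T}\|\delta u\|_\Lambda^2.$$
We conclude using $2\kappa\le\Lambda+\kappa^2/\Lambda$. $\square$

**Lemma 4.2.** *Let $e=\nabla_uH(y',u',p,q)-G$, which belongs to $\mathbb H^2$. There is a constant $c_1$ such that*
$$|J(u')-J(u)-(G,\delta u)|\le c_1\|\delta u\|_b^2,\qquad\|e\|_{1/b}\le c_1\|\delta u\|_b. \tag{4.2}$$

*Proof.* We use the classical duality argument, as in [3]. Itô's formula gives
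$$\mathbb E[p(T)\cdot\delta y(T)]=\mathbb E\int_0^T\big(p\cdot\delta f+q\cdot\delta\sigma-\nabla_yH(y,u,p,q)\cdot\delta y\big)dt.$$
Here the stochastic integrals are martingales, by (2.1) and the Burkholder–Davis–Gundy inequality. Consequently
$$J(u')-J(u)-(G,\delta u)=\mathbb E\int_0^T\mathcal R_H\,dt+\mathbb E\,\mathcal R_g, \tag{4.3}$$
where
$$\mathcal R_H=H(y',u',p,q)-H(y,u,p,q)-DH(y,u,p,q)(\delta y,\delta u),$$
$$\mathcal R_g=g(y'(T))-g(y(T))-\nabla g(y(T))\cdot\delta y(T).$$
The Lipschitz bounds on $DH$ and $\nabla g$ yield
$$|\mathcal R_H|\le\tfrac L2\kappa(|\delta y|^2+|\delta u|^2),\qquad|\mathcal R_g|\le\tfrac L2|\delta y(T)|^2,\qquad\frac{|e|^2}b\le L^2\Big(\frac{\kappa^2}\Lambda|\delta y|^2+\kappa|\delta u|^2\Big).$$
Both estimates now follow from Lemma 4.1. $\square$

In particular, $(G,\delta u)$ is the directional derivative of $J$ at $u$ whenever $\|\delta u\|_b<\infty$.

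We return to the algorithm with admissible steps, and set
$$e^k=\nabla_uH(y^k,u^k,p^{k-1},q^{k-1})-G^{k-1}.$$
Integrating the optimality condition of (1.4) gives
$$\big(G^{k-1}+e^k+\delta u^k/\varepsilon_k,\ v-u^k\big)\ge0\qquad\text{for all }v\in\mathcal U. \tag{4.4}$$
By (2.7), $\|\delta u^k\|_{b^{k-1}}^2\le\theta_0d_k^2$. Lemma 4.2 and (2.6) then give
$$J(u^k)\le J(u^{k-1})+(G^{k-1},\delta u^k)+\tfrac14d_k^2, \tag{4.5}$$
$$\|e^k\|_{1/b^{k-1}}\le c_1\sqrt{\theta_0}\,d_k,\qquad|(e^k,\delta u^k)|\le\tfrac14d_k^2. \tag{4.6}$$

**Theorem 4.3.** *With admissible steps,*
$$J(u^k)-J(u^{k-1})\le-\tfrac12d_k^2. \tag{4.7}$$

*Proof.* Take $v=u^{k-1}$ in (4.4). By (4.6), $(G^{k-1},\delta u^k)\le-\frac34d_k^2$. Insert this in (4.5). $\square$

The residual $R^k=u^k-P(u^k-G^k)$ measures the failure of the first-order optimality condition independently of the step.

**Theorem 4.4.** *Let $J$ be bounded below and let the steps be admissible. Then:*

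1. *$J(u^k)$ decreases to a finite limit, $\sum_kd_k^2<\infty$, and $\|u^k-u^{k-1}\|\to0$.*
2. *$\|u^k-P(u^k-\varepsilon_{k+1}G^k)\|\to0$.*
3. *Under* (R), *$\min_{j\le k}\|R^j\|_{L^1}=o(k^{-1/4})$. Moreover, $R^k\to0$ in $L^s$ for every $s\in[1,2)$ along any subsequence on which $\|u^k\|$ is bounded.*

*Proof.* Item 1 follows by summing (4.7), since $\|\delta u^k\|\le d_k$.

Let $S^k=u^{k-1}-P(u^{k-1}-\varepsilon_kG^{k-1})$. By (3.1), $u^k=P(u^{k-1}-\varepsilon_k(G^{k-1}+e^k))$. Hence $|S^k|\le|\delta u^k|+\varepsilon_k|e^k|$, and
$$\|S^k\|\le\|S^k\|_{1/\varepsilon_k}\le d_k+\sqrt{\theta_0}\,\|e^k\|_{1/b^{k-1}}\le2d_k.$$
This proves item 2.

For $a\in U_{ad}$ and $\xi\in\mathbb R^r$, the function $s\mapsto|a-P(a-s\xi)|/s$ is nonincreasing on $(0,\infty)$ [4, Lemma 2.2]. Thus $|R^{k-1}|\le|S^k|/\varepsilon_k$. Under (R), the Cauchy–Schwarz inequality and (2.5) give
$$\|R^{k-1}\|_{L^1}\le2d_k\|1/\varepsilon_k\|_{L^1}^{1/2}\le Cd_k(1+\|z^{k-1}\|). \tag{4.8}$$
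By (3.3) and item 1, $\|z^k\|\le T^{1/4}N_k=O(k^{1/4})$. Item 1 also gives $\min_{k/2<j\le k}d_j=o(k^{-1/2})$. The first assertion of item 3 follows.

Along a bounded subsequence, (4.8) gives $R^k\to0$ in $L^1$, while $|R^k|\le|G^k|$ is bounded in $L^2$. Interpolation proves the second assertion. $\square$

We now turn to convex problems.

**Lemma 4.5.** *Let $J$ be convex on $\mathcal U$ and let the steps be admissible. If $v\in\mathcal U$ and $\|v-u^{k-1}\|_{1/\varepsilon_k}<\infty$, then*
$$J(u^k)-J(v)\le\big(\delta u^k/\varepsilon_k,\ v-u^{k-1}\big)+c_1\sqrt{\theta_0}\,d_k\|v-u^{k-1}\|_{b^{k-1}}\le2d_k\|v-u^{k-1}\|_{1/\varepsilon_k}. \tag{4.9}$$

*Proof.* By (2.7), $\|v-u^{k-1}\|_{b^{k-1}}<\infty$. Convexity and Lemma 4.2 therefore give $J(u^{k-1})-J(v)\le(G^{k-1},u^{k-1}-v)$. Applying (4.5), (4.4) and (4.6) in turn, we obtain
$$\begin{aligned}J(u^k)-J(v)&\le(G^{k-1},u^k-v)+\tfrac14d_k^2\\&\le(e^k+\delta u^k/\varepsilon_k,\ v-u^k)+\tfrac14d_k^2\\&\le(e^k+\delta u^k/\varepsilon_k,\ v-u^{k-1})-\tfrac12d_k^2.\end{aligned}$$
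The first inequality in (4.9) follows from (4.6). The second follows from the Cauchy–Schwarz inequality, (2.7) and $c_1\theta_0\le1$. $\square$

**Theorem 4.6.** *Let $J$ be convex on $\mathcal U$, and assume* (R) *or* (D). *Then $J(u^k)$ decreases to $\inf_{\mathcal U}J\in[-\infty,\infty)$, and every weak limit point of $(u^k)$ is an optimal control.*

*Proof.* Fix $v\in\mathcal U$ with $v-u^0$ bounded. In this proof $C$ may depend on $v$. We claim that
$$\|v-u^{k-1}\|_{1/\varepsilon_k}\le C\Big(1+\sum_{j<k}d_j\Big). \tag{4.10}$$
Under (D), this is the triangle inequality. Under (R), estimate (2.5) gives
$$\|1/\varepsilon_k\|\le C(1+N_{k-1})^2. \tag{4.11}$$
The left side of (4.10) is then at most $\|1/\varepsilon_k\|^{1/2}\|v-u^{k-1}\|_{L^4}\le C(1+N_{k-1}^2)$, and (3.3) proves the claim.

Suppose that $J(u^k)-J(v)\ge\delta>0$ for all $k$. Then $\sum_kd_k^2<\infty$ by (4.7). So (4.9), (4.10) and the Cauchy–Schwarz inequality give $\delta\le Cd_k\sqrt k$. This contradicts $\sum_kd_k^2<\infty$. Since the costs are nonincreasing, we conclude that $\lim_kJ(u^k)\le J(v)$.

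Any $v\in\mathcal U$ is the limit in $\mathbb H^2$, as $M\to\infty$, of the controls $u^0+\mathbf 1_{\{|v-u^0|\le M\}}(v-u^0)\in\mathcal U$. By (2.3), it follows that $\lim_kJ(u^k)=\inf J$. Finally, $\mathcal U$ is weakly closed, and $J$ is weakly lower semicontinuous because it is convex and continuous. This gives the last assertion. $\square$

**Corollary 4.7.** *If $J$ is strongly convex and* (R) *or* (D) *holds, then $u^k$ converges in $\mathbb H^2$ to the unique optimal control.*

*Proof.* There is a unique minimizer $u^*$, and $J(u^k)-J(u^*)\ge\mu\|u^k-u^*\|^2$ for some $\mu>0$. Apply Theorem 4.6. $\square$

The next result shows that (H3) cannot be deleted from (D), however small the steps are.

**Proposition 4.8.** *There are deterministic data satisfying* (H1)–(H2), *with $U_{ad}$ compact and $J$ strongly convex, and a control $u^0$, with the following property. For every sequence of numbers $\varepsilon_k$ with $\inf_k\varepsilon_k>0$, the iterates are well defined, they are not minimizing, and none of their weak limit points is optimal.*

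*Proof.* Let $\phi(x)=\sqrt{1+x^2}$ and $\gamma(s)=\int_0^s\log(1+e^x)\,dx$. Take $T=3$, $n=2$, $m=r=1$, $U_{ad}=[-1,1]$, $y_0=0$, $u^0\equiv1$, and
$$dy_1=\mathbf 1_{(1,2]}\,u\,dt,\qquad dy_2=\mathbf 1_{(2,3]}\,\phi(y_1)\,dt+\mathbf 1_{[0,1]}\,dW,\qquad\ell=\tfrac12u^2,\qquad g=\gamma(y_2).$$
Then (H1)–(H2) hold, and
$$J(u)=\tfrac12\|u\|^2+\mathbb E\,\gamma\Big(W(1)+\phi\Big(\int_1^2u\,dt\Big)\Big).$$
The function $\gamma$ is convex and increasing, and $\phi$ is convex and minimal at $0$. So $J$ is strongly convex, and $J(u)-J(0)\ge\frac12\|u\|^2$.

Formula (1.4) reads
$$u^k=P\Big(\frac{u^{k-1}-\varepsilon_k\mathbf 1_{(1,2]}\,p_1^{k-1}}{1+\varepsilon_k}\Big).$$
Suppose that $u^{k-1}$ equals an $\mathcal F_1$-measurable random variable $x_{k-1}$ on $(1,2]$. Then (1.3) gives
$$p_1^{k-1}=\gamma'\big(W(1)+\phi(x_{k-1})\big)\,\phi'(x_{k-1})\quad\text{on }(1,2].$$
By induction, every $u^k$ has this form on $(1,2]$.

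Let $\underline\varepsilon=\inf_k\varepsilon_k$. The event
$$A=\big\{\gamma'(W(1)+\sqrt2)\ge\sqrt2\,(1+2/\underline\varepsilon)\big\}$$
has positive probability. On $A$, if $x_{k-1}=\pm1$, then $\pm p_1^{k-1}\ge1+2/\varepsilon_k$ on $(1,2]$, and so $x_k=\mp1$. Thus $u^k=(-1)^k$ on $(1,2]\times A$. It follows that $J(u^k)-J(0)\ge\mathbb P(A)/2$, and that no subsequence converges weakly to the optimal control $0$. $\square$

In this example, the only part of (H3)(a) that fails is the Lipschitz continuity of $g$.

## 5. Rate of convergence

We begin with bounded control sets.

**Theorem 5.1.** *Let $J$ be convex and $U_{ad}$ bounded. Assume that the steps are admissible and that $\sup_k\|1/\varepsilon_k\|_{L^1}<\infty$, which is the case under* (R). *Then*
$$J(u^k)-\min_{\mathcal U}J\le\frac C{k+1}.$$

*Proof.* The assertion about (R) follows from (2.5). A minimizer $u^*$ exists by weak compactness. Put $\Delta_k=J(u^k)-J(u^*)$. By (4.9), $\Delta_k\le Cd_k$. Hence (4.7) gives $\Delta_k^2\le M(\Delta_{k-1}-\Delta_k)$ for some constant $M>0$.

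Let $A=\max(\Delta_0,2M)$. If $\Delta_{k-1}\le A/k$ and $\Delta_k>A/(k+1)$, then
$$\Delta_k^2\le\frac{MA}{k(k+1)}\le\frac{A^2}{(k+1)^2},$$
which is a contradiction. By induction, $\Delta_k\le A/(k+1)$ for all $k$. $\square$

For unbounded $U_{ad}$, we estimate the cost and the growth of the iterates together. The last term in the denominator of (R) makes $N_k^4$ an approximate Lyapunov function.

**Theorem 5.2.** *Let $J$ be convex and assume* (R). *Then* (1.6) *holds with a constant $C$ independent of $v$ and $k$. In particular, if some optimal control $u^*$ satisfies $u^*-u^0\in L^4$, then*
$$J(u^k)-J(u^*)=O\big(k^{-1}\log^4k\big).$$

*Proof.* We may assume that $\nu:=1+\|v-u^0\|_{L^4}$ is finite. Put $\Delta_j=J(u^j)-J(v)$. By (2.3), $|\Delta_0|\le C\nu^2$.

*Step 1: one iteration.* Fix $j\ge1$ and abbreviate
$$z=z^{j-1},\qquad N=N_{j-1},\qquad\delta=\delta u^j,\qquad h=b^{j-1}+|G^{j-1}|.$$
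Then $\theta_j/\varepsilon_j=h+|z|^2$, and $\|h\|\le C(1+N)$ by (2.5). Lemma 4.5 applies, because $v-u^{j-1}\in L^4$ and $1/\varepsilon_j\in L^2$. Since $v-u^{j-1}=(v-u^0)-z$, it gives
$$\theta_j\Delta_j\le\theta_j(\delta/\varepsilon_j,v-u^0)-(h\delta,z)-(|z|^2z,\delta)+Cd_j\|v-u^{j-1}\|_{b^{j-1}}. \tag{5.1}$$
By (4.11), (3.3) and the Cauchy–Schwarz inequality,
$$\begin{aligned}|(\delta/\varepsilon_j,v-u^0)|&\le d_j\|1/\varepsilon_j\|^{1/2}\nu\le Cd_j(1+N)\nu,\\|(h\delta,z)|&\le\|h\|\,\big\||z||\delta|\big\|\le Cd_j(1+N),\\\|v-u^{j-1}\|_{b^{j-1}}&\le\|h\|^{1/2}(\nu+N)\le C(1+N)^{1/2}(\nu+N).\end{aligned}$$
For the remaining term we use the pointwise inequality
$$|z+\delta|^4\le|z|^4+4|z|^2z\cdot\delta+8|z|^2|\delta|^2+3|\delta|^4.$$
Together with (3.3), it yields $-4(|z|^2z,\delta)\le N_{j-1}^4-N_j^4+11d_j^2$. Substituting these bounds in (5.1), we get
$$4\theta_j\Delta_j+N_j^4-N_{j-1}^4\le Cd_j\big[(1+N_{j-1})^{3/2}+\nu(1+N_{j-1})\big]+11d_j^2. \tag{5.2}$$

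*Step 2: summation.* Fix $k\ge2$. If $\Delta_k\le|\Delta_0|/k$, then (1.6) holds. Otherwise $\Delta_0\ge\dots\ge\Delta_k>\Delta_0/k>0$. In that case, define the finite number
$$X=\nu^4+\max_{j\le k}N_j^4+\sum_{j=0}^k\Delta_j\ \ge1.$$
By (4.7), $\sum_{j=1}^kd_j^2\le2\Delta_0\le C\nu^4$, and
$$\sum_{j=1}^k\frac{d_j^2}{\Delta_{j-1}}\le2\sum_{j=1}^k\Big(1-\frac{\Delta_j}{\Delta_{j-1}}\Big)\le2\log\frac{\Delta_0}{\Delta_k}\le2\log k.$$
The Cauchy–Schwarz inequality then gives $\sum_{j=1}^kd_j\le(2X\log k)^{1/2}$.

For each $i\le k$, sum (5.2) over $1\le j\le i$. Since $N_0=0$, $\theta_j\ge\underline\theta$, $\Delta_j>0$ and $1+N_{j-1}\le2X^{1/4}$, we obtain
$$X\le C\nu^4+C(\log k)^{1/2}\big(X^{7/8}+\nu X^{3/4}\big).$$
By Young's inequality,
$$X\le C\big(\nu^4+\log^4k+\nu^4\log^2k\big).$$
Since $k\Delta_k\le X$, this proves (1.6). $\square$

**Remark 5.3.** (i) The exponent $1$ of $k$ in Theorems 5.1 and 5.2 cannot be increased. Take $f=\sigma=g=0$, $U_{ad}=[-1,1]$, $u^0\equiv1$ and $\ell=u^{2i}$ with an integer $i\ge2$. Then $u^{k-1}=u^k+2i\varepsilon_k(u^k)^{2i-1}$, so $(u^k)^{2-2i}$ increases by at most $2i(2i-2)$ at each iteration. Hence $J(u^k)-\min J\ge c\,k^{-i/(i-1)}$ with $c>0$, and $i$ is arbitrary. We do not know whether the logarithms in (1.6) are needed.

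(ii) If $U_{ad}$ and $\rho$ are bounded, then (2.4) and the conditional moment bound for (1.1) give $|p(t)|+\Lambda(t)\le C(1+|y(t)|)$. For small $\theta>0$, Theorem 5.1 then applies to
$$\varepsilon_k=\frac{\theta}{1+|y^{k-1}|+\iota_\sigma|q^{k-1}|},$$
which requires no additional conditional expectation.

When the optimal control is not unique, neither Theorem 4.6 nor its counterpart in [3] gives convergence of the whole sequence. We prove it for the original algorithm with affine dynamics and convex costs. The running cost may couple $y$ and $u$, so the reduction to a projected gradient method used in [3, Section 5] is not available.

**Theorem 5.4.** *Assume* (H3)(b), *that $\ell$ is convex in $(y,u)$, that $g$ is convex, and that* (1.2) *has a solution. If $\varepsilon_k\equiv\varepsilon$ is a sufficiently small positive number, then $u^k$ converges weakly to an optimal control, and $J(u^k)-\min J=o(1/k)$.*

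*Proof.* Here $J$ is convex and $b$ is bounded. Take $\varepsilon$ small enough for (D). Let $u^*$ be any optimal control, mark its associated processes by $*$, and put $\Delta_k=J(u^k)-J(u^*)$. Define
$$\beta^k=G^k-\nabla_u\ell(y^k,u^k)=f_u^\top p^k+\sum_{j=1}^m(\sigma_j)_u^\top q_j^k,\qquad\eta^k=\beta^k-\beta^*,$$
where $\sigma_j,q_j$ are the columns of $\sigma,q$. The derivatives of $f$ and $\sigma$ do not depend on $(y,u)$.

We first show that
$$\|\eta^k\|^2\le c_2\Delta_k. \tag{5.3}$$
Apply (4.3) with $u=u^*$ and $u'=u^k$. Then $\mathcal R_H$ is the first-order remainder of $\ell$. Optimality gives $(G^*,u^k-u^*)\ge0$, so
$$\mathbb E\int_0^T\mathcal R_H\,dt+\mathbb E\,\mathcal R_g\le\Delta_k.$$
As functions of the perturbed state, both remainders are nonnegative on $\mathbb R^n$ and have $L$-Lipschitz gradients. Any such function $F$ satisfies $|\nabla F|^2\le2LF$, as is seen by evaluating it at $x-\nabla F(x)/L$. Hence
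$$\|\nabla_y\ell(y^k,u^k)-\nabla_y\ell(y^*,u^*)\|^2+\mathbb E|\nabla g(y^k(T))-\nabla g(y^*(T))|^2\le2L\Delta_k.$$
These two differences are the source term and the terminal value of the linear equation for $(p^k-p^*,q^k-q^*)$. Thus (2.4) proves (5.3).

Now put $s^k=u^k-u^*-\varepsilon\eta^k$. Since $G^{k-1}+e^k=G^k+\beta^{k-1}-\beta^k$, inequality (4.4) with $v=u^*$ reads
$$(\varepsilon G^k+s^k-s^{k-1},\ u^*-u^k)\ge0.$$
By convexity and Young's inequality,
$$\varepsilon\Delta_k\le\varepsilon(G^k,u^k-u^*)\le(s^{k-1}-s^k,\ s^k+\varepsilon\eta^k)\le\tfrac12\|s^{k-1}\|^2-\tfrac12\|s^k\|^2+\tfrac{\varepsilon^2}2\|\eta^k\|^2.$$
If $\varepsilon c_2\le1$, then (5.3) gives
$$\varepsilon\Delta_k\le\|s^{k-1}\|^2-\|s^k\|^2.$$
Therefore $\sum_k\Delta_k<\infty$. Since $\Delta_k$ is nonincreasing, $\Delta_k=o(1/k)$.

Moreover, $\|s^k\|$ converges and $\eta^k\to0$. So $\|u^k-u^*\|$ converges for every optimal $u^*$, and in particular $(u^k)$ is bounded. We finish with Opial's argument [14]. Any two weak limit points $\bar u,\hat u$ are optimal by Theorem 4.6. Hence $\|u^k-\bar u\|^2-\|u^k-\hat u\|^2$ converges, and so does $(u^k,\bar u-\hat u)$. Passing to the limit along the two subsequences gives $\|\bar u-\hat u\|^2=0$. $\square$
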